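\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Recovering solutions from a convex or nearly convex\\ joint numerical range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ consist of $k$ rational quadratic functions of $n$ variables, given together with a positive definite combination of their quadratic parts. When the joint numerical range of $f$ is convex, semidefinite programming optimizes over it, but returns a point $z$ of the range rather than a solution of $f(x)=z$. General algorithms for this last step take time $n^{O(k)}$. We show that convexity of the range reduces the step, in polynomial time, to a problem in $O(k^6)$ variables. An $\varepsilon$-solution is then found in time $k^{O(k)}L^{O(1)}$, where the input length $L$ includes $\log(1/\varepsilon)$. The method extends to nonconvex ranges. For any $k$ rational symmetric matrices, every point of the convex hull of their joint numerical range on the unit sphere can be rounded with error at most $(1+\eta)\delta+\varepsilon$, in time $k^{O(k^5/\eta^2)}L^{O(1)}$. Here $\delta$ is the Hausdorff distance between the range and its convex hull, and no rounding can guarantee less than $\delta$. Under the exponential time hypothesis, finding $\varepsilon$-solutions requires an exponent of $L$ linear in $k$ if either the convexity or the definite combination is dropped. We give applications to convex optimization over a joint numerical range and to quadratic programs with a trust region.
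\end{abstract}

\section{Introduction}

Let $k\ge2$, and let $f=(f_1,\dots,f_k)$ with $f_i(x)=x^TP_ix+2p_i^Tx+p_{i0}$ and symmetric $n\times n$ matrices $P_i$. Denote by $\C=f(\R^n)$ the joint numerical range and by $\K$ its closed convex hull. This paper studies the recovery problem
\[
{\rm (Rec)}\qquad\text{given } z\in\K,\text{ find } x\in\R^n \text{ with } f(x) \text{ close to } z.
\]
The set $\K$ is the one described by the semidefinite (SDP) relaxation, so (Rec) is what remains after the relaxation has been solved. It arises in the following settings.

\begin{itemize}
\item[(i)] Nguyen, Sheu and Xia \cite{NSX} minimize a convex quadratic $F(z)$ over $z\in\C$ under linear constraints, for $k=2$ and convex $\C$. Their model, called (Po4), includes the intersection problem for two quadrics. They obtain the optimal value from an SDP and the optimal $z$ by bisection. For the final system $f(x)=z$, apart from special cases, they refer to \cite{GP} or to Newton's method. They close by proposing convexity of $\C$ as the key property for general $k$.
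\item[(ii)] The SDP relaxation of a quadratically constrained quadratic program may be exact, or have a small gap, although the computed SDP solution has high rank. One then wants a point that realizes the known bound.
\item[(iii)] The inverse numerical range problem asks for a unit vector $x$ with prescribed values $x^TA_ix$. Convexity of the range is sometimes proved by a topological argument, as in \cite{GJK}, which does not produce $x$.
\end{itemize}

We ask whether convexity of $\C$ in itself, whatever the reason for it, helps to find $x$. Write $P(\omega)=\sum_i\omega_iP_i$, let $|\cdot|$ be the Euclidean norm, and let $\Ball$ be the unit ball of $\R^k$. Our conditions are
\begin{align}
&P(e)\succ0 \text{ for a given } e\in\Q^k; \label{def}\\
&\K\cap\{w\mid e^Tw\le\rho\}\subset \C+U. \label{near}
\end{align}
Here $\rho\in\R\cup\{+\infty\}$, and $U=G\Ball$ for a given, possibly singular, $k\times k$ matrix $G$. Condition \eqref{def} is the one used by Polyak \cite{Polyak}. It holds whenever one of the functions is $|x|^2$, and it makes $\C$ closed. Thus \eqref{near} with $U=\{0\}$ and $\rho=+\infty$ says precisely that $\C$ is convex. In general, $U$ measures the failure of convexity.

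All data are rational, and $L$ is their total bit length, including that of the accuracy parameters. Algorithms are deterministic, time is counted in bit operations, and the constants in $O(\cdot)$ are absolute unless $k$ is declared fixed.

\begin{theorem}\label{main}
Let $\varepsilon>0$ and $\dist(z,\K)\le\varepsilon/4$. Let $M=8k^2$, or let $M=\eta\in(0,1]$. Assume \eqref{def} and \eqref{near}, and assume that $e^Tw\le\rho$ on $z+MU+\varepsilon\Ball$. Then one can compute a rational $x$ with
\begin{equation}\label{goal}
f(x)\in z+(1+M)U+\varepsilon\Ball
\end{equation}
within the following time bounds.
\begin{itemize}
\item[\rm(a)] If $M=8k^2$, the time is $k^{O(k)}L^{O(1)}$. Moreover, time $L^{O(1)}$ suffices to compute an affine subspace of dimension at most $8k^6$ that contains such a point.
\item[\rm(b)] If $M=\eta$, the time is $k^{O(k^5/\eta^2)}L^{O(1)}$.
\end{itemize}
\end{theorem}

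For a convex range satisfying \eqref{def}, part (a) shows that (Rec) is fixed-parameter tractable in $k$. It gives polynomial time up to $k=O(\log L/\log\log L)$. Part (b) shows that the SDP relaxation can be rounded essentially as well as the geometry of $\C$ permits. The factor $1+\eta$ multiplies $U$ itself, which may be exponentially small compared with the coefficients of $f$.

Convexity of $\C$ has been studied extensively for small $k$; see \cite{Polyak,FO,HN}. For small $k$, rank-one decompositions \cite{SZ,AHZ} also recover solutions. For general $k$, the algorithms of Barvinok \cite{B93}, Grigoriev and Pasechnik \cite{GP} and Bienstock \cite{Bi} are polynomial when $k$ is fixed. To our knowledge, the bound $n^{O(k)}$ of \cite{GP} is the best published one even when $\C$ is assumed convex. Other results bound the nonconvexity of $\C$ for positive definite forms \cite{B14}, or give sufficient conditions for a solution to exist \cite{BR}. In its aim, part (b) is closest to the work of Raghavendra and Steurer \cite{RS}, who round constraint satisfaction problems to within an additive constant of the integrality gap. Here the gap is that of the individual map $f$, and the method is different.

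A subspace of small dimension is also provided by a low-rank SDP solution \cite{B95,Pataki}. However, convexity is not inherited by subspaces, so that subspace may contain no solution.

\begin{example}
The range of $f(x)=(x_1^2-x_2^2,\,2x_1x_2,\,x_1^2+x_2^2+x_3^2)$ is a second-order cone. For $z=(0,0,1)$, the matrix ${\rm diag}(\frac12,\frac12,0)$ is an extreme point of the SDP solution set. Its column space is mapped by $f$ onto the boundary of the cone, at distance $1/\sqrt2$ from $z$.
\end{example}

We proceed as follows.
\begin{itemize}
\item Certain vectors $c$ can be added to every value $f(x)$ by moving $x$ within one small subspace. Section~\ref{prelim} gives a polynomial-time test for them. The underlying geometry is that of the star-shapedness theorems of Li and Poon \cite{LP} and Lau, Li, Poon and Sze \cite{LLPS}.
\item Section~\ref{solve} subtracts from $z$ a vector of this kind which is both maximal and well centered. Every approximate preimage of the remainder then lies close to a computable subspace, and the error of projecting onto that subspace can be absorbed into $c$.
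\item Section~\ref{lower} shows that neither condition can be omitted. Section~\ref{appl} treats (i)--(iii).
\end{itemize}

\section{Preliminary: increments that can always be realized}\label{prelim}

We use two known algorithms.

\begin{fact}[{\cite[Theorem 4.3.13]{GLS}}]\label{gls}
Let a convex body be given by a polynomial-time membership test, a ball inside it and a ball around it. A convex function that can be evaluated in polynomial time can be minimized over the body to accuracy $2^{-b}$, in time polynomial in $b$ and the length of these data. Moving the answer slightly towards the inner ball makes it exactly feasible.
\end{fact}

\begin{fact}[{\cite[Theorem 1.2 and Remark 1.3]{GP}}]\label{gp}
Given $m$ rational quadratic equations in $N\ge2$ real unknowns, one can decide whether they have a solution and, if so, approximate one to $b$ bits. The time is $N^{O(m)}$ times a polynomial in $b$ and the input length.
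\end{fact}

Put $B(x,y)=(x^TP_iy)_{i\le k}$ and $q(y)=B(y,y)$, so that
\[
f(x+y)=f(x)+f'(x)y+q(y).
\]
Call a positive number \emph{moderate} if it lies between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. By \eqref{def}, we can compute a moderate $\Lambda\ge1$ with $|q(y)|\le\Lambda\,e^Tq(y)$ for all $y$. Fix a moderate rational tolerance $\xi\le1$, to be chosen in Section~\ref{solve}, and set
\[
r=2k^3,\qquad \nu=\frac{\xi}{16+40\Lambda|e|},\qquad E=e+\frac1{2\Lambda}\Ball .
\]
We assume $n>k^2r$. Otherwise $\R^n$ itself will serve as the subspace in Theorem~\ref{main}.

\begin{definition}
A subspace $V\subset\R^n$ \emph{supports} $c\in\R^k$ if $e^Tc\ge0$ and
\[
\omega^Tc\ge-\xi|\omega|\,e^Tc
\]
for every $\omega$ such that the restriction of $P(\omega)$ to $V$ has at most $2k$ negative eigenvalues.
\end{definition}

The vectors supported by $V$ form a convex cone, and this cone grows with $V$. The next lemma uses a familiar second-order argument; compare \cite[Chapter 20]{AS}.

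\begin{lemma}\label{absorb}
If $V$ supports $c$, then for every $x\in\R^n$ there is $y\in V$ with
\[
|f(x+y)-f(x)-c|\le\xi\,e^Tc.
\]
\end{lemma}

\begin{proof}
The subspace $V'=\{y\in V\mid f'(x)y=0\}$ has codimension at most $k$ in $V$, and $f(x+y)-f(x)=q(y)$ on it. By \eqref{def}, $|q(y)-c|^2$ has a minimizer $y$ on $V'$. Let $\omega=q(y)-c$. Differentiating in the direction $y$ gives $\omega^Tq(y)=0$, so $\omega^Tc=-|\omega|^2$.

If $v\in V'$ and $B(y,v)=0$, then $q(y+tv)-c=\omega+t^2q(v)$, and minimality gives $\omega^Tq(v)\ge0$. Hence $P(\omega)$ has at most $2k$ negative eigenvalues on $V$. Therefore $|\omega|^2=-\omega^Tc\le\xi|\omega|\,e^Tc$.
\end{proof}

\begin{definition}
A vector $\omega$ is a \emph{cut} if, on some subspace of codimension at most $r$,
\begin{equation}\label{cut}
\omega^Tq(y)\ge\nu|\omega|\,e^Tq(y).
\end{equation}
Let $\mathcal N$ be the convex cone generated by the cuts.
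\end{definition}

Every $\omega\in E$ satisfies $P(\omega)\succeq\frac12P(e)$ and is a cut. By Carath\'eodory's theorem, every $\omega\in\mathcal N$ is a sum of at most $k$ cuts. By the triangle inequality, it satisfies \eqref{cut} on a subspace of codimension at most $kr$.

\begin{lemma}\label{test}
Given a rational $c\ne0$, one can compute in polynomial time either a cut $\omega$ with $\omega^Tc<0$, or a subspace of dimension at most $3k^2$ that supports $c$.
\end{lemma}

\begin{proof}
If $e^Tc<|c|/(4\Lambda)$, take $\omega=e-\lambda c\in E$ with rational $\lambda$ and $1/(4\Lambda)\le\lambda|c|\le1/(2\Lambda)$. Otherwise scale $c$ so that $e^Tc=1$ and $|c|\le4\Lambda$.

Fix a sufficiently large precision $b=L^{O(1)}$. We perform $2k+1$ rounds, recording at most $k$ vectors in each. In round $l$, let $Y_l$ consist of all $y$ with $B(\hat y,y)=0$ for every previously recorded $\hat y$. Its codimension is at most $2k\cdot k\cdot k=r$. Let $w^*$ be the point nearest to $c$ in
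\[
S_l=\conv\{q(y)\mid y\in Y_l,\ e^Tq(y)=1\}.
\]
This set is a linear image of the positive semidefinite matrices on $Y_l$ with one positive definite normalization. Apply Fact~\ref{gls} to the squared distance from $c$, with accuracy $4^{-b}$. We obtain such a matrix whose image $w\in S_l$ satisfies $|w-w^*|\le2^{-b}$.

Suppose that $|w-c|>\xi/2$. Then $|w^*-c|\ge\xi/3$. Put
\[
a=\frac{w^*-c}{|w^*-c|},\qquad \omega^*=a-(a^Tc+\xi/6)\,e .
\]
The linear function given by $\omega^*$ equals $-\xi/6$ at $c$ and is at least $\xi/6$ on $S_l$. Also $|\omega^*|\le1+5\Lambda|e|$. From $w$ we compute a rational approximation $\omega$ which is negative at $c$, is at least $\xi/8$ on $S_l$, and has $|\omega|\le2+5\Lambda|e|$. It satisfies \eqref{cut} on $Y_l$, and we return it.

Suppose instead that $|w-c|\le\xi/2$. The set $S_l$ lies in a hyperplane. A factorization of the matrix and Carath\'eodory's reduction therefore express $w$ as a convex combination of at most $k$ points $q(y)$, with $y\in Y_l$ and $e^Tq(y)=1$. We round each such $y$ to $b$ binary places and record the result $\hat y$. Thus bit lengths do not grow from round to round.

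If all rounds are completed, let $V$ be the span of the recorded vectors, so $\dim V\le k(2k+1)\le3k^2$. Let $\omega^Tc<-\xi|\omega|$. Each round $l$ supplies a vector $y_l$ with $\omega^Tq(y_l)<-\xi|\omega|/2$, and $B(\hat y_l,y_m)=0$ for $l<m$. By the choice of $b$, the matrix $(\hat y_l^TP(\omega)\hat y_m)_{l,m\le 2k+1}$ has diagonal entries below $-\xi|\omega|/3$, and its other entries have modulus at most $\xi|\omega|/(6k)$. It is negative definite by diagonal dominance. So $P(\omega)$ has more than $2k$ negative eigenvalues on $V$, which proves that $V$ supports $c$.
\end{proof}

\section{Solving (Rec) under conditions (\ref{def}) and (\ref{near})}\label{solve}

Set $\sigma=\varepsilon/4$ and consider the closed convex set
\[
Z=z-\K+MU+2\sigma\Ball .
\]
Its elements are the vectors that can be subtracted from $z$ while staying near $\K$. Its support function is
\begin{equation}\label{h}
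h(\omega)=\omega^Tz-\inf_x\omega^Tf(x)+M|G^T\omega|+2\sigma|\omega|.
\end{equation}
Thus $h$ is sublinear, and $h(\omega)<\infty$ implies $P(\omega)\succeq0$. Since $\dist(z,\K)\le\sigma$,
\begin{equation}\label{hlow}
h(\omega)\ge M|G^T\omega|+\sigma|\omega| .
\end{equation}
On $E$, the function $h$ has a computable moderate upper bound $R$. The set $\{\omega\mid h(\omega)\le k\}$ therefore contains $E/R$ and lies in $(k/\sigma)\Ball$. Membership in it is tested by linear algebra, so Fact~\ref{gls} applies. We now choose $\xi$ so that
\begin{equation}\label{xi}
\xi\,\big(h(e)+|G^Te|\big)\le\sigma .
\end{equation}

\subsection{Computing a basis of multipliers}

A nonsingular matrix $\Omega=[\omega_1,\dots,\omega_k]$ is \emph{admissible} if its columns belong to $\mathcal N$ and their sum $\omega_0$ satisfies $h(\omega_0)\le k$. From here on, $\omega_j$ denotes a column of $\Omega$. We use $s(c)=\Omega^Tc$ as coordinates of $c\in\R^k$.

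Let $c^i$ be the point whose $i$th coordinate is $\frac12$ and whose other coordinates are $1$. Let $\Gamma$ be the convex cone generated by $c^1,\dots,c^k$. If $c=\sum_i\lambda_ic^i$ has coordinates $s$, then
\[
\lambda_i=2\Big(\frac{\sum_js_j}{k-1/2}-s_i\Big).
\]
Writing $\one$ for the all-ones vector, we deduce that
\begin{equation}\label{box}
\|s(c)-\one\|_\infty\le\frac1{4k}\quad\Longrightarrow\quad c\in\Gamma .
\end{equation}

The following algorithm increases $|\det\Omega|$ over admissible matrices. Volume arguments of this type occur in the method of simplices \cite{YL} and in the construction of barycentric spanners \cite{AK}. The points $c^i$ are suggested by the fact that a minimal enclosing simplex touches a convex body at its facet centroids \cite{Klee}.

Put $\beta=1/(16k^2)$. Let $\mathcal T\subset\Q^k\setminus\{0\}$ be a finite set of vectors of bit length $L^{O(1)}$ which contains the coordinate vectors of $c^1,\dots,c^k$.

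\begin{algo}\label{alg}
Start from $k$ linearly independent rational vectors of bit length $L^{O(1)}$ in $E/R$.

\smallskip\noindent{\bf Step 1:} Maximize
\[
g(p)=\one^Tp-\tfrac\beta2\|p\|_1
\]
subject to $h(\Omega p)\le k$, to accuracy $\beta$. If the feasible point found has $g(p)\ge k$, scale it so that $\|p\|_1=1$, put $t=\beta/4$, replace each $\omega_j$ by
\[
\frac{1+tp_j}{1+tg(p)/k}\,\omega_j,
\]
and go to Step 4.

\smallskip\noindent{\bf Step 2:} Apply Lemma~\ref{test} to every $c$ with $s(c)\in\mathcal T$. If all the cuts returned are nonnegative on $\Gamma$, stop.

\smallskip\noindent{\bf Step 3:} Take a returned cut $\omega=\Omega a$ that is negative at some $c^i$, and scale it so that $\|a\|_\infty=1$. Let $a_l=\max_ja_j$ and $t=1/(8k^2)$. Replace each $\omega_j$ by $(1-ta_j)\omega_j$, and then add $t\omega$ to the $l$th column.

\smallskip\noindent{\bf Step 4:} Replace each $\omega_j$ by a point of $(1-\alpha)\omega_j+\alpha E/R$ with a fixed number $L^{O(1)}$ of binary places. Here $\alpha$ is a fixed, sufficiently small moderate number. Return to Step 1.
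\end{algo}

\begin{proposition}\label{basis}
Algorithm~\ref{alg} stops in time $|\mathcal T|\,L^{O(1)}$ with an admissible $\Omega$ such that $P(\omega_0)\succ0$. It yields generators of a subspace $V$ and equations of a subspace $Y$, each of bit length $L^{O(1)}$, with these properties.
\begin{itemize}
\item[\rm(i)] Some $\bar c\in Z$ satisfies $\|s(\bar c)-\one\|_\infty\le\beta$.
\item[\rm(ii)] $\dim V\le3k^2|\mathcal T|$, $\operatorname{codim}Y\le(k^2+|\mathcal T|)r$, and $0\preceq P(\omega_j)\preceq P(\omega_0)$ on $Y$ for all $j$.
\item[\rm(iii)] $V$ supports every $c\in\Gamma+q(Y)$ with $s(c)\in\mathcal T$. In particular, it supports all of $\Gamma$.
\end{itemize}
\end{proposition}

\begin{proof}
We first show that Steps 1 and 3 preserve admissibility and increase $\log|\det\Omega|$ by at least $\beta^2/16$. We use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$.

In Step 1, the inequality $h(\Omega p)\le g(p)$ survives the scaling of $p$. Hence $h(\omega_0+t\Omega p)\le k+tg(p)$, and the new matrix is admissible. The increase is
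\[
\sum_j\log(1+tp_j)-k\log\Big(1+\frac{tg(p)}k\Big)\ge t\one^Tp-t^2-tg(p)=\frac{\beta^2}{16}.
\]

In Step 3, the new columns lie in $\mathcal N$ and their sum is unchanged. The determinant is multiplied by $\prod_{j\ne l}(1-ta_j)$. The condition $\omega^Tc^i<0$ says that $\sum_ja_j<a_i/2\le a_l/2$. If $a_l\ge1/(2k)$, it follows that $\sum_{j\ne l}a_j<-1/(4k)$. If $a_l<1/(2k)$, then $a_j=-1$ for some $j\ne l$, and $\sum_{j\ne l}a_j\le-1/2$. In both cases the increase is at least
\[
\frac t{4k}-kt^2=\frac1{64k^3}\ge\frac{\beta^2}{16}.
\]

Next we bound admissible matrices. Since $n>k^2r$, there is $y$ with $e^Tq(y)=1$ at which all $k$ columns satisfy \eqref{cut}. By \eqref{hlow},
\[
\nu\sum_{j=1}^k|\omega_j|\le\omega_0^Tq(y)\le\Lambda|\omega_0|\le\Lambda k/\sigma .
\]
So $\|\Omega\|$ and $|\det\Omega|$ have moderate upper bounds. The same holds for $\|\Omega^{-1}\|$ as long as $|\det\Omega|$ is at least its initial value. Consequently, one moderate $\alpha$ ensures that Step 4 always decreases $\log|\det\Omega|$ by at most $\beta^2/32$. Step 4 preserves admissibility, because $E/R\subset\mathcal N$ and $h\le1$ on $E/R$. It also makes $P(\omega_0)$ positive definite, as it is initially. Hence there are $L^{O(1)}$ iterations, all on numbers of bit length $L^{O(1)}$.

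Suppose that (i) fails at termination. Separating $Z$ from the compact set $\{c\mid\|s(c)-\one\|_\infty\le\beta\}$ gives $p\ne0$ with $h(\Omega p)<\one^Tp-\beta\|p\|_1$. Scale $p$ so that $h(\Omega p)=k$. Then $\|p\|_1>k\ge2$ and $g(p)>k+\beta$. Step 1 would have changed $\Omega$, a contradiction.

Let $V$ be the sum of the subspaces returned in the last execution of Step 2. For each cut returned there, and for each column of $\Omega$, diagonalize the corresponding form $P(\omega)$ by a rational congruence. This gives a subspace on which the form is positive semidefinite, of codimension at most $r$ or $kr$ respectively. Let $Y$ be the intersection of these subspaces. Then (ii) holds.

Every returned cut is nonnegative on $\Gamma+q(Y)$. For a tested point in this set, Lemma~\ref{test} must therefore have returned a subspace. The points $c^i$ are among these, and (iii) follows.
\end{proof}

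\subsection{Constructing the subspace}

Let $x_0$ be the minimizer of $\omega_0^Tf$. Give $\R^n$ the inner product defined by $P(\omega_0)$, with norm $\|\cdot\|_0$. Orthogonal complements in this subsection refer to that inner product. Define
\begin{align*}
H_0&=Y^\perp+\operatorname{span}\{P(\omega_0)^{-1}\nabla f_i(x_0)\mid i\le k\},\\
H_{l+1}&=H_l+\sum_{i=1}^kP(\omega_0)^{-1}P_iH_l .
\end{align*}
Then $\dim H_{l+1}\le(k+1)\dim H_l$. Moreover,
\begin{equation}\label{orth}
H_0^\perp\subset Y,\qquad f'(x_0)H_0^\perp=0,\qquad B(H_l,H_{l+1}^\perp)=0 .
\end{equation}
We search for $x$ in
\[
\mathcal A=x_0+H_J+V,
\]
with the following choices.
\begin{itemize}
\item If $M=8k^2$, let $\mathcal T$ consist of the coordinate vectors of $c^1,\dots,c^k$, and let $J=1$.
\item If $M=\eta$, let $\mathcal T=\big(\frac1{8k}\mathbb Z\cap(0,\,2+2k/\eta]\big)^k$ and $J=\lceil4096k^4/\eta^2\rceil$.
\end{itemize}

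\begin{proposition}\label{subspace}
Under the assumptions of Theorem~\ref{main}, some $x\in\mathcal A$ satisfies
\[
f(x)\in z+(1+M)U+3\sigma\Ball .
\]
\end{proposition}

\begin{proof}
Take $\bar c$ from Proposition~\ref{basis}, and write $\bar c=z-\bar z+u$ with $\bar z\in\K$ and $u\in MU+2\sigma\Ball$. By \eqref{box}, $\bar c\in\Gamma$. So $V$ supports $\bar c$, and in particular $e^T\bar c\ge0$. It follows that $e^T\bar z\le e^T(z+u)\le\rho$. Condition \eqref{near} gives $x^*\in\R^n$ and $u'\in U$ with $f(x^*)=\bar z+u'$. Thus
\begin{equation}\label{sum}
f(x^*)+\bar c=z+u+u'.
\end{equation}
By \eqref{h}, \eqref{hlow} and $\omega_0^T\bar c\ge k(1-\beta)$,
\begin{align}
\|x^*-x_0\|_0^2&=\omega_0^Tf(x^*)-\omega_0^Tf(x_0)\notag\\
&\le h(\omega_0)-\omega_0^T\bar c+|G^T\omega_0|
\le k\beta+\frac kM=:\mu .\label{mass}
\end{align}

The components of $x^*-x_0$ in the subspaces $H_{l+1}\cap H_l^\perp$, $0\le l<J$, are orthogonal. Hence for some $l<J$ we can write
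\[
x^*-x_0=v+w+y,\qquad v\in H_l,\quad w\in H_{l+1}\cap H_l^\perp,\quad y\in H_{l+1}^\perp,
\]
with $\|w\|_0^2\le\mu/J$. Put $x'=x_0+v+w\in x_0+H_J$. By \eqref{orth}, both $w$ and $y$ lie in $Y$, and $f(x^*)-f(x')=2B(w,y)+q(y)$. So \eqref{sum} becomes
\begin{equation}\label{newc}
f(x')+c=z+u+u',\qquad\text{where } c=\bar c+2B(w,y)+q(y).
\end{equation}
We claim that $V$ supports $c$.

\smallskip\noindent{\bf Case 1: $M=8k^2$.} We have $c-\bar c=q(w+y)-q(w)$. By Proposition~\ref{basis}(ii) and \eqref{mass}, all coordinates $s_j$ of $q(w+y)$ and of $q(w)$ lie in $[0,\mu]$. Therefore
\[
\|s(c)-\one\|_\infty\le\beta+\mu=\frac{k+1}{16k^2}+\frac1{8k}\le\frac1{4k}.
\]
By \eqref{box}, $c\in\Gamma$, and the claim follows.

\smallskip\noindent{\bf Case 2: $M=\eta$.} Now $\mu\le2k/\eta$. The Cauchy--Schwarz inequality for $P(\omega_j)$ on $Y$ gives
\[
|2\omega_j^TB(w,y)|\le2\|w\|_0\|y\|_0\le\frac{2\mu}{\sqrt J}\le\frac1{16k}.
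\]
Hence $\|s(c-q(y))-\one\|_\infty\le1/(8k)$. In the coordinates $s$, take a cell of the grid $\frac1{8k}\mathbb Z^k$ that contains $c$, and let $c'$ be any of its vertices. Then $\|s(c'-q(y))-\one\|_\infty\le1/(4k)$, so $c'\in\Gamma+q(Y)$. The coordinates of $q(y)$ lie in $[0,\mu]$, so $s(c')\in\mathcal T$. By Proposition~\ref{basis}(iii), $V$ supports every vertex of the cell. It therefore supports $c$.

\smallskip
By \eqref{newc} and \eqref{h}, $e^Tc\le h(e)+|G^Te|$. Lemma~\ref{absorb} and \eqref{xi} now give $x\in x'+V\subset\mathcal A$ with $|f(x)-(z+u+u')|\le\sigma$.
\end{proof}

\subsection{Solving in the subspace}

\begin{proof}[Proof of Theorem~\ref{main}]
If $n>k^2r$, compute $\mathcal A$ as above. Bases of the spaces $H_l$ can be selected among products of at most $l$ of the matrices $P(\omega_0)^{-1}P_i$ with generators of $H_0$. Their vectors then have bit length $(l+1)L^{O(1)}$.

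In case (a), the computation takes time $L^{O(1)}$, and
\[
\dim\mathcal A\le(k+1)\big((k^2+k)r+k\big)+3k^3\le8k^6 .
\]
In case (b), $|\mathcal T|$ and $\dim\mathcal A$ are at most $k^{O(k^4/\eta^2)}$, and the time is $k^{O(k^4/\eta^2)}L^{O(1)}$.

If $n\le k^2r=2k^5$, take $\mathcal A=\R^n$. The conclusion of Proposition~\ref{subspace} then follows by applying \eqref{near} to the point of $\K$ nearest to $z$.

Finally, apply Fact~\ref{gp} to the $k+2$ equations
\[
f(x)=z+(1+M)Gu+3\sigma v,\qquad |u|^2+t_1^2=1,\qquad |v|^2+t_2^2=1
\]
in the unknowns $x\in\mathcal A$, $u,v\in\R^k$ and $t_1,t_2\in\R$. They are solvable by Proposition~\ref{subspace}. By \eqref{def}, $|x|$ has a moderate upper bound at every solution. Polynomially many bits therefore give a rational point of $\mathcal A$ at which $f$ differs by at most $\sigma$, and this point satisfies \eqref{goal}. The time for this step is $(k+\dim\mathcal A)^{O(k)}(JL)^{O(1)}$, which gives both bounds.
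\end{proof}

The running time does not depend on the truth of \eqref{near}, and the algorithm does not need to know $\rho$. Without \eqref{near}, it either returns a point satisfying \eqref{goal} or reports that the last system has no solution.

\section{Neither condition can be omitted}\label{lower}

The exponential time hypothesis (ETH) asserts that, for some $c>0$, no algorithm solves 3-SAT with $N$ variables in time $O(2^{cN})$. By the sparsification lemma \cite{IPZ} and the textbook reduction, it gives $c_0>0$ such that Subset Sum with $m$ integers of $O(m)$ bits has no algorithm running in time $O(2^{c_0m})$. Sum problems are a standard source of lower bounds of the following kind; see \cite{PW}, and \cite{AH} for a use in quadratic programming.

\begin{theorem}\label{hard}
Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $k$, no algorithm running in time $O(L^{ck})$ finds $x$ with $|f(x)-z|\le\frac12$, given $k$ quadratic forms $f$ and a point $z\in\C$. This holds within each of the following classes:
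\begin{itemize}
\item[\rm(a)] the maps with $\C=\R^k$, which have convex range;
\item[\rm(b)] the maps satisfying \eqref{def}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $d=\lfloor(k+2)/3\rfloor$. Split a Subset Sum instance with target $b$ into $d$ groups of nearly equal size. Let $S_i$ be the set of subset sums of group $i$, so $|S_i|\le N:=2^{\lceil m/d\rceil}$. The instance is positive if $b\in S_1+\dots+S_d$.

Introduce indeterminates $u_1,\dots,u_{d-1}$, and put $u_0=0$ and $u_d=b$. Let $\mathcal P$ be the span of the monomials $1$, $u_i$, $u_i^2$, $u_iu_{i+1}$ in these indeterminates. We identify $\mathcal P$ with $\R^{3d-3}$ through coefficients. Each element also has a symmetric matrix of order $d$ with respect to $(1,u_1,\dots,u_{d-1})$, whose spectral norm is at most the norm of the coefficient vector. Let $I=1+\sum_{i=1}^{d-1}u_i^2$, which has the identity matrix.

With $T=10Nd^2$, define a $\mathcal P$-valued quadratic form in variables $x=(x_0,x_{ia})$ by
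\[
g_x(u)=\Big(d-\frac12\Big)x_0^2+\sum_{i=1}^d\sum_{a\in S_i}\Big[\big(1+T(u_i-u_{i-1}-a)^2\big)x_{ia}^2-2x_0x_{ia}\Big].
\]
Suppose that $b=\sum_ia_i$ with $a_i\in S_i$. Set $x_0=x_{ia_i}=1$, set the other variables to zero, and take $u_i=a_1+\dots+a_i$. Then $g_x(u)=-\frac12$.

Suppose that the instance is negative. For every real $u$, some difference $u_i-u_{i-1}$ is at distance at least $1/d$ from $S_i$. Each of the other differences is at distance less than $\frac12$ from at most one element of its set. Hence
\[
\sum_{i=1}^d\sum_{a\in S_i}\frac1{1+T(u_i-u_{i-1}-a)^2}\le d-1+\frac{Nd^2+4Nd}T\le d-\frac12 .
\]
Minimizing over the $x_{ia}$ shows that $g_x(u)\ge0$ for all $x$ and $u$.

Now define a homogeneous quadratic map with values in $\mathcal P$ by
\[
Q(x,\alpha,\beta,\gamma,\tau)=g_x+\tau^2I-\sum_{i=1}^{d-1}(\alpha_iu_i+\beta_iu_{i-1}+\gamma_i)^2 .
\]
Every element of $\mathcal P$ with a singular positive semidefinite matrix is a sum of squares of the displayed shape. Indeed, complete the square in $u_{d-1},\dots,u_1$ in turn. The remainder stays in $\mathcal P$, and a nonnegative constant is left at the end. If all pivots are positive, singularity forces this constant to vanish. If a pivot is zero, its square is unused and can hold the constant.

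For a positive instance, choose $x$ such that the matrix of $g_x$ is not positive semidefinite. Given $\zeta\in\mathcal P$, scale $x$ until the same is true of $g_x-\zeta$. For a suitable $\tau$, the matrix of $g_x-\zeta+\tau^2I$ is singular and positive semidefinite. So $\zeta$ is a value of $Q$, and $Q$ is surjective. For $\zeta=-I$, this construction gives a preimage of norm at most $R_0=2^{m^{O(1)}}$, where $R_0$ can be computed without knowing the answer.

For a negative instance, the $d-1$ homogenized linear forms in the last sum have a common unit zero in $\R^d$. At this vector, the quadratic form of $Q+I$ is at least $1$. So every value of $Q$ is at distance at least $1$ from $-I$.

For (a), take the target $-I$, and pad $Q$ to $k$ forms with products of new variables, each with target $0$. For (b), pad to $k-1$ forms, and add the sum of the squares of all variables and of one new variable, with target $R_0^2$. Positive instances then belong to the required class. Run the supposed algorithm up to its time bound and check its output; this decides the instance. For fixed $k$ we have $L\le2^{2m/d}m^{O(1)}$, and $k\le3d$, so the total time is $2^{6cm}m^{O(1)}$ for large $k$. Taking $c=c_0/7$ contradicts ETH.
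\end{proof}

The positive instances have approximate solutions of polynomial bit length, so the obstacle is not the size of the output. Part (b) also shows that, under ETH, the error in Theorem~\ref{main} cannot be measured against $\dist(z,\C)$ for the single point $z$.

\section{Applications}\label{appl}

The SDP relaxation replaces $(1,x)(1,x)^T$ by a positive semidefinite matrix with first entry $1$. Every such matrix is the moment matrix of a finitely supported probability measure, so its image lies in $\conv\C$.

\subsection{Problem (Po4) with $k$ quadratics}

Let $F$ be a convex quadratic function, and consider
\[
v=\min\{F(z)\mid z\in\C,\ Az\le b\}.
\]

\begin{corollary}
Assume \eqref{def} and that $\C$ is convex. Suppose that the problem is feasible and that one of its constraints is an upper bound on $e^Tz$. Then in time $k^{O(k)}L^{O(1)}$ one can compute $x$ with
\[
F(f(x))\le v+\varepsilon,\qquad Af(x)\le b+\varepsilon\one .
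\]
\end{corollary}

\begin{proof}
By \eqref{def}, all feasible $x$ lie in a ball of moderate radius, so we may bound the trace in the relaxation. Apply Fact~\ref{gls} to the maximum of $F(z)-\gamma$ and the entries of $Az-b$, and bisect on $\gamma$. This gives a rational $z\in\K$ with $F(z)\le v+\varepsilon/2$ and $Az\le b+\frac\varepsilon2\one$. Near $z$, the functions $F$ and $z\mapsto Az$ have a moderate Lipschitz bound. Apply Theorem~\ref{main}(a) with $U=\{0\}$, $\rho=+\infty$ and a correspondingly smaller accuracy.
\end{proof}

For $F(z)=|z|^2$ without constraints, this is the least squares intersection problem for $k$ quadrics. The bound on $e^Tz$ is then automatic, since an optimal $z$ satisfies $|z|\le|f(0)|$.

\subsection{Quadratic programs with a trust region}

Let $f_1(x)=|x|^2$, while $f_2,\dots,f_k$ are arbitrary quadratic functions. Put
\[
v(b)=\min\{f_k(x)\mid f_i(x)\le b_i,\ i<k\},
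\]
and let $v_{\rm SDP}(b)$ be the value of the relaxation. An infeasible problem has value $+\infty$.

\begin{corollary}
Suppose that $v_{\rm SDP}(b)<\infty$. Let $\delta\ge0$ be a given number such that $v(b')\le v_{\rm SDP}(b')+\delta$ for all $b'$ with $b'_1\le b_1+\varepsilon$. For $\eta\in(0,1]$, one can compute in time $k^{O(k^5/\eta^2)}L^{O(1)}$ a point $x$ with
\[
f_i(x)\le b_i+\varepsilon\quad(i<k),\qquad f_k(x)\le v_{\rm SDP}(b)+(1+\eta)\delta+\varepsilon .
\]
If $\delta=0$, time $k^{O(k)}L^{O(1)}$ suffices.
\end{corollary}

\begin{proof}
Replace each $f_i$ by $f_i+t_i^2$, with new variables $t_i$. Then
\[
\K=\{w\mid v_{\rm SDP}(w_1,\dots,w_{k-1})\le w_k\};
\]
the right-hand side is closed because $w_1$ bounds the trace. By Fact~\ref{gls} and bisection, find $z=(b,\gamma)$ with $\gamma\le v_{\rm SDP}(b)+\varepsilon/2$ and $\dist(z,\K)\le\varepsilon/16$.

Take $U=\{0\}^{k-1}\times[-\delta,\delta]$, $\rho=b_1+\varepsilon/2$ and $e=(1,\tau,\dots,\tau)$. On $\K$ we have $w_i\ge-\Lambda'(1+w_1)$ for a moderate $\Lambda'$. Hence a sufficiently small moderate $\tau$ has three properties: condition \eqref{def} holds; $e^Tw\le\rho$ on $z+\eta U+\frac\varepsilon4\Ball$; and every $w\in\K$ with $e^Tw\le\rho$ has $w_1\le b_1+\varepsilon$. By the last property, the assumption on $\delta$ gives \eqref{near}. Apply Theorem~\ref{main} with accuracy $\varepsilon/4$, using part (a) if $\delta=0$.
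\end{proof}

\subsection{The inverse numerical range problem}

For symmetric matrices $A_1,\dots,A_k$, let
\[
w(x)=\frac{(x^TA_1x,\dots,x^TA_kx)}{|x|^2},\qquad W=\{w(x)\mid x\ne0\},\qquad \delta=\max_{z\in\conv W}\dist(z,W).
\]
The following result makes no assumption on the matrices and requires no knowledge of $\delta$.

\begin{corollary}
Given $z\in\conv W$, $\eta\in(0,1]$ and $\varepsilon>0$, one can compute in time $k^{O(k^5/\eta^2)}L^{O(1)}$ a rational $x\ne0$ with
\[
|w(x)-z|\le(1+\eta)\delta+\varepsilon .
\]
An error of at most $(8(k+1)^2+1)\delta+\varepsilon$ can be achieved in time $k^{O(k)}L^{O(1)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to the $k+1$ forms $x^TA_1x,\dots,x^TA_kx,|x|^2$, with target $(z,1)$ and a small accuracy $\varepsilon'$. Take $e=(0,\dots,0,1)$, $\rho=1+\varepsilon'$ and $U=\delta'\Ball\times\{0\}$. The range is the cone over $W\times\{1\}$, so \eqref{near} holds whenever $\delta'\ge(1+\varepsilon')\delta$.

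Bisect over the multiples $\delta'$ of $\varepsilon'$, starting from a moderate upper bound on $(1+\varepsilon')\delta$. Any failure of the algorithm implies $\delta'<(1+\varepsilon')\delta$. We therefore end with a successful run for which $\delta'\le(1+\varepsilon')\delta+\varepsilon'$. Its output satisfies $\big||x|^2-1\big|\le\varepsilon'$. Dividing by $|x|^2$ gives an error of at most $(1+M)\delta$ plus a moderate multiple of $\varepsilon'$. Choose $\varepsilon'$ so that the latter is at most $\varepsilon$.
\end{proof}

By the definition of $\delta$, no method can guarantee an error smaller than $\delta$ for all $z\in\conv W$.

\section{Conclusion and Discussion}

In the presence of a positive definite combination, convexity of the joint numerical range removes $k$ from the exponent in the cost of finding approximate solutions. Under ETH, neither property does so alone. When the range is not convex, the same method rounds the SDP relaxation to within a factor $1+\eta$ of its worst-case gap. Condition \eqref{near} is used at a single point $\bar z$, so the algorithm needs no information about why the range is convex or nearly so.

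The results concern approximate solutions, and the algorithm does not verify \eqref{near}. Its last step is symbolic, and we make no claim of practical efficiency or of optimal dependence on $k$. We do not know whether the factor $1+\eta$ can be reached on an efficiently computable subspace of dimension polynomial in $k$ and $1/\eta$.

\end{document}
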